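\documentclass[11pt,fleqn]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Gn}{\mathbb{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cid}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\title{Dimension-free asymptotics of the two-stage\\ spatial sign correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
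\maketitle

\begin{abstract}
The two-stage spatial sign correlation is obtained by standardizing the margins of the data, computing the spatial sign covariance matrix, and inverting the map that links this matrix to the shape of an elliptical distribution. \citet{DV16} proved its asymptotic normality in dimension $p=2$. For $p>2$, its distribution has been studied by simulation. We prove asymptotic normality in every dimension, with no relation between $p$ and the sample size, and give an explicit variance and a consistent estimator of it. The only spectral condition is that the four leading principal components leave a non-vanishing share of the trace unexplained, and four cannot be replaced by three. The relative excess of the asymptotic variance over the Gaussian optimum $(1-\rho^2)^2$ has exactly the order of the mean squared entry of the correlation matrix. We also obtain a joint normal approximation for all entries when $\log p=o(n^{1/10})$.

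\medskip\noindent
\emph{Keywords:} elliptical distribution, high dimension, spatial sign correlation, spatial sign covariance matrix. \quad \emph{MSC:} 62H12, 62H20, 62G20, 62G35.
\end{abstract}

\section{Introduction}

Write $s(x)=x/|x|$ for the spatial sign of a non-zero vector $x\in\R^p$, $p\ge2$, and put $s(0)=0$. The spatial sign covariance matrix (SSCM) of a random vector $X$ about a point $t$ is $E\{s(X-t)s(X-t)^T\}$ \citep{VKO00}. Throughout, $X$ is elliptical with a density
\[
 \det(\Sigma)^{-1/2}g\{(x-t)^T\Sigma^{-1}(x-t)\},
\]
where the shape matrix $\Sigma$ is positive definite, and $\X_n=(X_1,\dots,X_n)^T$ consists of independent copies of $X$. We want to estimate the generalized correlation matrix $R=(\rho_{jl})$, $\rho_{jl}=\Sigma_{jl}/\sqrt{\Sigma_{jj}\Sigma_{ll}}$, which is defined whether or not $X$ has moments.

The SSCM does not depend on $g$. It equals $\Phi(\Sigma)$, where, for a positive semi-definite $V\neq0$ and $Z\sim N_p(0,I)$,
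\begin{equation}\label{eq:Phi}
 \Phi(V)=E\,\frac{V^{1/2}ZZ^TV^{1/2}}{Z^TVZ}=\frac12\int_0^\infty w(x)\,VT_x\,dx,
\end{equation}
with $T_x=(I+xV)^{-1}$ and $w(x)=\det(T_x)^{1/2}$. The integral representation is due to \citet{DTV16}; it also follows by writing $1/Z^TVZ=\frac12\int_0^\infty e^{-xZ^TVZ/2}dx$. The map $\Phi$ is a bijection of the set $\cD_p$ of positive semi-definite $p\times p$ matrices with trace one (Proposition~\ref{prop:1} below). Hence $R$ can be recovered from the SSCM.

For $p=2$ one has $\Phi^{-1}(S)=S^2/\tr(S^2)$. This leads to the spatial sign correlation of \citet{DVF15}, who also proposed to standardize the margins first. To describe the resulting estimator in any dimension, let $A=\diag(1/\sigma_1,\dots,1/\sigma_p)$, where $\sigma_j$ is a scale measure of the $j$th margin, for instance the median absolute deviation (MAD). We only use that $A\Sigma A$ is proportional to $R$. Let $A_n$ be a diagonal estimator of $A$, and let $t_n(\X_nA_n)$ be a location estimate computed from the standardized data. Put
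\[
 \hat U_i=s\{A_nX_i-t_n(\X_nA_n)\},\qquad
 \tilde S_n=\frac1{n^*}\sum_{i=1}^n\hat U_i\hat U_i^T,\qquad
 \hat V_n=(\hat v_{jl})=\Phi^{-1}(\tilde S_n),
\]
where $n^*$ counts the non-zero $\hat U_i$. The \emph{two-stage spatial sign correlations} are
\begin{equation}\label{eq:est}
 \hat\rho_{jl}=\hat v_{jl}/\sqrt{\hat v_{jj}\hat v_{ll}},
\end{equation}
with an arbitrary value if a denominator vanishes.

For a fixed bivariate distribution with $E|X-t|^{-3/2}<\infty$, and $\sqrt n$-consistent estimates of location and scale, \citet[Theorem~2]{DV16} showed that, with $\rho=\rho_{12}$,
\begin{equation}\label{eq:DV}
 \sqrt n(\hat\rho_{12}-\rho)\cid N\big(0,(1-\rho^2)^2+(1-\rho^2)^{3/2}\big).
\end{equation}
The estimator \eqref{eq:est} for $p>2$ was proposed by \citet{DFV17}. Unlike a matrix of pairwise estimates it is positive semi-definite, and it can be computed when $p>n$. Their simulations at $R=I$ show a variance that decreases towards the Gaussian optimum as $p$ grows. They leave the theory open, and we know of no later limit theorem for this estimator.

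Related work treats the SSCM itself, without the inversion of $\Phi$. Central limit theorems with estimated location are given by \citet{DVT14} and, in a Hilbert space, by \citet{BRS19}. For $p$ proportional to $n$, \citet{LWYZ22} study its spectrum and \citet{ESD26} its Frobenius risk. \citet{LF25} bound the entrywise error of $p$ times the SSCM, as an estimator of shape, by a multiple of $\sqrt{\log p/n}+p^{-1/2}$, assuming eigenvalues bounded away from zero and infinity. \citet{FW26} use marginally standardized signs for location tests when $\log p=o(n)$.

\begin{remark}\mbox{}
\begin{enumerate}[(I)]
\item Dividing by $n^*$ ensures $\tilde S_n\in\cD_p$. \citet{DV16} divide by $n$. For invertible $A_n$ we have $n^*\ge n-1$ almost surely, so this makes no difference to \eqref{eq:DV}.
\item For fixed $p$, one can apply the delta method to $\Phi^{-1}$. For growing $p$ the usual form of this argument fails. The entries of $\hat V_n$ are of order $1/p$ and are needed up to $o_P(p^{-1}n^{-1/2})$, whereas a quadratic remainder in the Frobenius norm is of order $1/n$. Moreover, for $p>n$ the matrix $\tilde S_n$ is singular and lies on the boundary of $\cD_p$. Our main tool is an inverse function theorem for $\Phi$ that holds up to this boundary, in a norm that magnifies two rows and columns, with constants free of $p$ (Lemma~\ref{lem:inv}).
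\end{enumerate}
\end{remark}

Section~\ref{sec:2} contains the results. Theorem~\ref{th:1} linearizes \eqref{eq:est}. The main result, Theorem~\ref{th:2}, states that $\sqrt n(\hat\rho_{12}-\rho)/\omega$ is asymptotically standard normal along arbitrary sequences of dimensions, with an explicit $\omega^2=\omega^2(R)$. It contains \eqref{eq:DV} as the case $p=2$. Theorem~\ref{th:3} shows that
\[
 \frac{\omega^2}{(1-\rho^2)^2}-1\ \asymp\ \frac1{p^2}\sum_{j,l=1}^p\rho_{jl}^2,
\]
and that our spectral condition is sharp. Section~\ref{sec:3} compares $\omega^2$ with published simulations. The Appendix contains the proofs.

\section{Asymptotic results}\label{sec:2}

From now on $p$, $t$, $\Sigma$, $g$ and $A$ may all depend on $n$. We write $\|\cdot\|$ for the Frobenius norm and $\cT_p$ for the space of symmetric $p\times p$ matrices with trace zero. Differentiating \eqref{eq:Phi} at a positive definite $V$ in a symmetric direction $H$ gives
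\begin{equation}\label{eq:J}
 J_VH=\frac12\int_0^\infty w(x)\Big\{T_xHT_x-\frac x2\tr(T_xH)\,VT_x\Big\}dx .
\end{equation}
We also use \eqref{eq:J} for singular $V$ of rank at least five, where the integral still converges.

\begin{proposition}\label{prop:1}
The map $\Phi$ is a rank-preserving homeomorphism of $\cD_p$. If $V\in\cD_p$ is positive definite or has rank at least five, then $J_VV=0$, and $J_V$ maps $\cT_p$ bijectively onto itself.
\end{proposition}

Injectivity of $\Phi$ was shown by \citet{DTV16}. We write $J_V^{-1}$ for the inverse on $\cT_p$ and put
\[
 V_0=R/p,\quad S_0=\Phi(V_0),\quad J_0=J_{V_0},\quad Y=p^{-1/2}A(X-t),\quad U=s(Y),
\]
with $Y_i,U_i$ defined from $X_i$ in the same way. The derivative at $V_0$ of the $(j,l)$ correlation, and the influence function of $\hat\rho_{jl}$, are
\[
 \ell_{jl}(H)=p\{H_{jl}-\rho_{jl}(H_{jj}+H_{ll})/2\},\qquad
 \psi_{jl}(u)=\ell_{jl}\{J_0^{-1}(uu^T-S_0)\},\quad |u|=1 .
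\]
The errors of the first stage are
\[
 D_n=A_nA^{-1}-I=\diag(e_1,\dots,e_p),\qquad b=(b_1,\dots,b_p)^T=t_n(\X_nA_n)-A_nt .
\]
Finally, for $V\in\cD_p$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, let
\[
 \tau_m(V)=\sum_{i=\min(m,p)}^p\lambda_i .
\]

\begin{theorem}\label{th:1}
Fix $k\in(1,2]$, an integer $m>4k$ and constants $\kappa,K>0$. Let $\cI\subset\{1,\dots,p\}$ have $d\ge2$ elements, where $\cI$ may depend on $n$, and put $L=1+\log d$. Let $r_n\ge n^{-1/2}$ satisfy $L^3r_n^k=o(n^{-1/2})$. Assume that
\begin{enumerate}[(C1)]
\item $\tau_m(V_0)\ge\kappa$;
\item $\displaystyle\max_{j\in\cI}(|e_j|+|b_j|)+\Big(\frac1p\sum_{j=1}^pe_j^4\Big)^{1/4}+\Big(\frac1p\sum_{j=1}^pb_j^2\Big)^{1/2}=O_P(r_n)$;
\item $E|Y|^{-k}\le K$, and either $p$ is bounded or $nP(|Y|\le Mr_n)\to0$ for every $M>0$.
\end{enumerate}
Then
\[
 \max_{j,l\in\cI,\ j\ne l}\Big|\hat\rho_{jl}-\rho_{jl}-\frac1n\sum_{i=1}^n\psi_{jl}(U_i)\Big|=O_P(L^3r_n^k)=o_P(n^{-1/2}).
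\]
\end{theorem}

The remainder depends on the number $d$ of variables under examination, and not on the number $p$ of variables used in the estimate. With $d=2$, $k=2$, $m=9$ and $r_n=n^{-1/2}$ it is $O_P(1/n)$. We comment on the conditions in turn.

\begin{description}
\item[Condition (C1)] holds for every fixed $R$. If the smallest eigenvalue of $R$ is at least $c$, it holds with $\kappa=c/m$. It allows eigenvalues of $R$ of order $p$, as in equicorrelation and factor models. For $p>m$ it also allows $R$ to be arbitrarily close to singular.
\item[Condition (C2)] constrains the variables outside $\cI$ only on average, so that not even $\log p$ has to be small compared with $n$. The first-stage estimates may depend on the sample in any way. For fixed $p$, the conditions on location and scale in \citet{DV16} imply (C2) with $r_n=n^{-1/2}$. For arbitrary $p$, see Proposition~\ref{prop:2}.
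\item[Condition (C3)] limits the mass near the centre and places no restriction on the tails. We need its second part because one observation close to the estimated centre can contribute $1/n$ to an entry of size $1/p$. For normal distributions and $t$-distributions with fixed degrees of freedom, (C1) implies that $E|Y|^{-q}$ is bounded for $q<\min(m,p)$; see Lemma~\ref{lem:w} for $p\ge m$.
\end{description}

\begin{proposition}\label{prop:2}
Use the MAD as scale and the componentwise median as location. Suppose that the common marginal distribution of $A(X-t)$ does not depend on $n$, has a bounded, continuous, positive density, and has a finite absolute moment of some positive order. If $L=o(n)$, then (C2) holds with $r_n=\sqrt{L/n}$, whatever the size of $p$.
\end{proposition}

We turn to a single entry and abbreviate $\rho=\rho_{12}$, $\hat\rho=\hat\rho_{12}$, $\ell=\ell_{12}$, $\psi=\psi_{12}$ and $\omega^2=E\psi(U)^2$. Let $B$ be the symmetric matrix with $\ell(H)=\tr(BH)$. Write $V_0=O\diag(\lambda_1,\dots,\lambda_p)O^T$ with $O$ orthogonal, and $(\beta_{ih})=O^TBO$. Define
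\begin{equation}\label{eq:coef}
 \theta_{ih}=\frac12\int_0^\infty\frac{w(x)\,dx}{(1+\lambda_ix)(1+\lambda_hx)},\qquad
 \mu_{ih}=\frac14\int_0^\infty\frac{x\,w(x)\,dx}{(1+\lambda_ix)(1+\lambda_hx)} .
\end{equation}
Let $\delta_i$ be the eigenvalue of $S_0$ that corresponds to $\lambda_i$, and put $\eta_{ih}=\lambda_i\lambda_h\mu_{ih}$ for $i\ne h$ and $\eta_{ii}=3\lambda_i^2\mu_{ii}$. To estimate $\omega^2$, let $\hat\ell$ be $\ell$ with $\hat\rho$ in place of $\rho$, and set
\[
 \hat\omega^2=\frac1{n^*}\sum_{i:\,\hat U_i\ne0}\big[\hat\ell\{J_{\hat V_n}^{-1}(\hat U_i\hat U_i^T-\tilde S_n)\}\big]^2 .
\]

\begin{theorem}\label{th:2}
Let $p=p_n\ge2$ be any sequence. Assume (C1) with $m=5$, (C2) with $\cI=\{1,2\}$ and $r_n=n^{-1/2}$, and $\limsup|\rho|<1$. Assume further that $E|Y|^{-q}$ is bounded for some $q>2$; if $p$ is bounded, $q>1$ suffices. Then
\[
 \sqrt n(\hat\rho-\rho)/\omega\cid N(0,1)\qquad\text{and}\qquad \sqrt n(\hat\rho-\rho)/\hat\omega\cid N(0,1).
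\]
The variance $\omega^2$ is bounded away from zero and infinity and depends on $R$ only. It equals
\begin{equation}\label{eq:var}
 \omega^2=4\sum_{i<h}\frac{\beta_{ih}^2\,\eta_{ih}}{\theta_{ih}^2}+\sum_{i,h}y_iy_h(\eta_{ih}-\delta_i\delta_h),
\end{equation}
where $y$ is any solution of the linear system $\sum_h\lambda_h\mu_{ih}(y_i-y_h)=\beta_{ii}$, $1\le i\le p$.
\end{theorem}

\begin{remark}\label{rem:2}\mbox{}
\begin{enumerate}[(I)]
\item Let $p=2$. The eigenvalues are $(1\pm\rho)/2$, and we have $\beta_{12}=0$ and $\eta_{12}|y_1-y_2|=(1-\rho^2)/2$. From $\delta_i=\sqrt{\lambda_i}/(\sqrt{\lambda_1}+\sqrt{\lambda_2})$ we get $\eta_{12}=\lambda_1\partial\delta_1/\partial\lambda_1=\delta_1\delta_2/2$, and $\eta_{11}-\delta_1^2=\delta_1-\eta_{12}-\delta_1^2=\delta_1\delta_2/2$. Taking $y_2=0$ in \eqref{eq:var} gives
\[
 \omega^2=\frac{(1-\rho^2)^2}{2\delta_1\delta_2}=(1-\rho^2)^2+(1-\rho^2)^{3/2},
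\]
and we recover \eqref{eq:DV}.
\item Let $R=\diag(I_2,R')$. The first two coordinate vectors are then eigenvectors of $V_0$ with eigenvalue $1/p$, and \eqref{eq:var} reduces to
\begin{equation}\label{eq:block}
 \omega^2=\frac{\int_0^\infty x\tilde w(x)\,dx}{\{\int_0^\infty\tilde w(x)\,dx\}^2},\qquad \tilde w(x)=\frac{w(x)}{(1+x/p)^2}.
\end{equation}
For $R=I$ we have $\tilde w(x)=(1+x/p)^{-p/2-2}$, and so $\omega^2=1+2/p$.
\item The leading term in Theorem~\ref{th:1} is the same when $A$ and $t$ are known. Estimating these $2p$ parameters therefore has no first-order cost, even if $p$ is far larger than $n$.
\end{enumerate}
\end{remark}

The next result describes when the other $p-2$ variables improve the estimate of $\rho$ and when they harm it. Note that $\|V_0\|^2=p^{-2}\sum_{j,l}\rho_{jl}^2$.

\begin{theorem}\label{th:3}\mbox{}
\begin{enumerate}[(i)]
\item There are an absolute constant $c>0$ and constants $C_\kappa$, depending on $\kappa$ only, such that
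\[
 c\,\|V_0\|^2\le\frac{\omega^2}{(1-\rho^2)^2}-1\le C_\kappa\|V_0\|^2 .
\]
The lower bound holds for all $p$ and $R$, and the upper bound whenever $\tau_5(V_0)\ge\kappa$.
\item Along any sequence of matrices $R=\diag(I_2,R')$ with $p\to\infty$, we have $\omega^2\to\infty$ if and only if $\tau_5(V_0)\to0$.
\end{enumerate}
\end{theorem}

Part (ii) shows that $m=5$ cannot be replaced by $m=4$ in Theorem~\ref{th:2}. Take normal data, medians and MADs, and let $R'$ consist of four equal blocks with within-block correlation $1-1/p$. Then $\tau_4(V_0)\to1/4$, and the other conditions hold with $q=3$ by Proposition~\ref{prop:2} and Lemma~\ref{lem:w}. However, $\omega^2\to\infty$. Theorem~\ref{th:2} applies for each fixed $p$, so $\sqrt n(\hat\rho-\rho)$ is not bounded in probability if $p$ grows slowly enough.

With two such blocks the loss is severe. In that case $\tilde w(x)\asymp(1+x)^{-1}$ on $[0,p]$ and $\tilde w(x)=O(p^3/x^4)$ beyond, so that \eqref{eq:block} gives $\omega^2\asymp p/\log^2p$. The bivariate estimator has asymptotic variance $2$ in the same model.

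In the opposite case of weak average correlation, no variance estimate is needed. Fisher's transformation then applies in its Gaussian form, whatever the tails of $X$.

\begin{corollary}\label{cor:1}
Under the conditions of Theorem~\ref{th:2}, $\sqrt n(\artanh\hat\rho-\artanh\rho)\cid N(0,1)$ if and only if $p^{-2}\sum_{j,l}\rho_{jl}^2\to0$.
\end{corollary}

Taking $\cI=\{1,\dots,p\}$ in Theorem~\ref{th:1} yields a result for the whole matrix.

\begin{corollary}\label{cor:2}
Let $p\to\infty$ with $\log p=o(n^{1/10})$. Assume (C1) with $m=9$, (C2) with $\cI=\{1,\dots,p\}$ and $r_n=\sqrt{L/n}$, as well as $E|Y|^{-3}\le K$ and $\max_{j<l}|\rho_{jl}|\le1-\kappa$. Let $N_n$ be a centred Gaussian vector with the covariance matrix of $(\psi_{jl}(U))_{j<l}$. Then
\[
 \sup_{\mathcal A}\big|P\{(\sqrt n(\hat\rho_{jl}-\rho_{jl}))_{j<l}\in\mathcal A\}-P(N_n\in\mathcal A)\big|\to0,
\]
where $\mathcal A$ ranges over all rectangles in $\R^{p(p-1)/2}$.
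\end{corollary}

\section{Comparison with simulations}\label{sec:3}

We have run no new simulations. Table~\ref{tab:1} compares the value $\omega^2=1+2/p$ from Remark~\ref{rem:2} with the simulated variances at $R=I$ in the arXiv version of \citet[Table~1]{DFV17}. The factor $1+2/p$ is familiar from the SSCM and Tyler's estimator at spherical distributions in fixed dimension \citep{MT14}. The agreement is equally good for the two generators. It is also as good for $p=50$ and $n=100$ as for $p=2$, in line with a remainder that does not depend on $p$.

\begin{table}[ht]
\centering
\begin{tabular}{lr|ccccc}
\hline
 & $n$ & $p=2$ & $p=3$ & $p=5$ & $p=10$ & $p=50$\\
\hline
normal & 100 & 1.9 & 1.6 & 1.4 & 1.2 & 1.0\\
 & 1000 & 2.0 & 1.7 & 1.4 & 1.2 & 1.0\\
$t_5$ & 100 & 2.0 & 1.7 & 1.4 & 1.2 & 1.1\\
 & 1000 & 2.0 & 1.7 & 1.4 & 1.2 & 1.0\\
\hline
$\omega^2$ & & 2.00 & 1.67 & 1.40 & 1.20 & 1.04\\
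\hline
\end{tabular}
\caption{Simulated variances of $\sqrt n\,\hat\rho$ at $R=I$, taken from \citet{DFV17}, and the asymptotic variance.}\label{tab:1}
\end{table}

\section{Conclusion}

The asymptotic normality of the two-stage spatial sign correlation extends from two dimensions to all dimensions, and $\hat\rho\pm z_{1-\alpha/2}\,\hat\omega/\sqrt n$ is an asymptotic confidence interval however large $p$ is. The efficiency is governed by the spectrum of $R$. The estimator attains the Gaussian optimum exactly when the mean squared correlation vanishes, and it can be much worse than the pairwise estimator when four or fewer factors carry almost the whole trace. For unbounded $p$ we have verified (C2) for the componentwise median and the MAD. We have not done so for the spatial median.

\appendix
\section{Proofs}

Unless stated otherwise, the positive constants $c$ and $C$ depend only on $k,m,\kappa,K$ and may change from line to line. We write $\|\cdot\|_{\rm op}$ for the operator norm and $\|\xi\|_a=(E|\xi|^a)^{1/a}$ for a random variable $\xi$. The notation \eqref{eq:coef} is also used for a general $V$ with eigenvalues $\lambda_i$.

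\begin{proof}[Proof of Proposition~\ref{prop:1}]
Continuity follows from dominated convergence. In an eigenbasis of $V$, the matrix $\Phi(V)$ is diagonal with entries $\delta_i=E(\lambda_iZ_i^2/\sum_h\lambda_hZ_h^2)$, and $\delta_i=0$ exactly if $\lambda_i=0$. Given positive $\delta_i$ with sum one, consider
\[
 a\mapsto E\log\sum_ie^{a_i}Z_i^2-\sum_i\delta_ia_i\qquad\text{on }\Big\{a:\sum_ia_i=0\Big\}.
\]
This function is smooth, strictly convex and at least $(\min_i\delta_i)(\max_ia_i-\min_ia_i)+E\log Z_1^2$. It therefore has exactly one critical point. Being critical means that $\lambda_i\propto e^{a_i}$ is mapped to $\delta$. Applying this to each face of the simplex shows that $\lambda\mapsto\delta$ is a bijection of the simplex. It commutes with permutations, so $\delta_i=\delta_h$ exactly if $\lambda_i=\lambda_h$, and $V$ and $\Phi(V)$ have the same eigenspaces. Thus $\Phi$ is a continuous bijection of the compact set $\cD_p$.

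In the eigenbasis, \eqref{eq:J} reads
\begin{equation}\label{eq:Jeig}
 (J_VH)_{ih}=\theta_{ih}H_{ih}\quad(i\ne h),\qquad
 (J_VH)_{ii}=\theta_{ii}H_{ii}-\lambda_i\sum_h\mu_{ih}H_{hh}.
\end{equation}
Since $-2w'=w\sum_h\lambda_h/(1+\lambda_hx)$, integration by parts gives
\begin{equation}\label{eq:balance}
 \theta_{ii}=\sum_h\lambda_h\mu_{ih}.
\end{equation}
Hence $J_VV=0$ and $\tr(J_VH)=0$. For injectivity we use Doeblin's argument from the theory of Markov chains. Let $H\in\cT_p$ and $\mu_*=\min_{i,h}\mu_{ih}>0$. Then $\theta_{ii}H_{ii}=(J_VH)_{ii}+\lambda_i\sum_h(\mu_{ih}-\mu_*)H_{hh}$. Taking absolute values, summing over $i$ and using \eqref{eq:balance}, we obtain
\begin{equation}\label{eq:l1}
 \mu_*\sum_i|H_{ii}|\le\sum_i|(J_VH)_{ii}| .
\end{equation}
As all $\theta_{ih}$ are positive, $J_V$ is injective on $\cT_p$, and hence bijective.
\end{proof}

The proof of Theorem~\ref{th:1} requires four lemmas. The first shows how (C1) is used.

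\begin{lemma}\label{lem:w}
Let $1\le m\le p$, $V\in\cD_p$ and $\tau=\tau_m(V)>0$. Then $e^{-x/2}\le w(x)\le(1+\tau x/m)^{-m/2}$. For $0<a<m/2$, the moment $E(Z^TVZ)^{-a}$ is bounded in terms of $a$, $m$ and $\tau$.
\end{lemma}

\begin{proof}
The lower bound follows from $1+y\le e^y$. Group the ordered eigenvalues by their index modulo $m$. Each of the $m$ groups has sum at least $\lambda_m+\lambda_{2m}+\dots\ge\tau/m$, so it contributes a factor of at least $1+\tau x/m$ to $\det(I+xV)$. Finally, $w(x)=Ee^{-xZ^TVZ/2}$ gives $E(Z^TVZ)^{-a}=\{2^a\Gamma(a)\}^{-1}\int_0^\infty x^{a-1}w(x)\,dx$.
\end{proof}

For a pair $j\ne l$, let $W$ be the diagonal matrix with $\sqrt p$ in positions $j$ and $l$ and $1$ elsewhere, and define
\[
 \|H\|_*=\|WHW\|,\qquad \cN=\{V\in\cD_p:\|V-V_0\|_*\le\kappa/(2m)\}.
\]
The norm $\|H\|_*$ dominates $\|H\|$, $\|WH\|$, $\|HW\|$ and $p\max(|H_{jj}|,|H_{jl}|,|H_{ll}|)$. The set $\cN$ is convex. Under (C1), Weyl's inequality and the identity $\tr(WVW)=1+(p-1)(V_{jj}+V_{ll})$ give
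\begin{equation}\label{eq:N}
 \tau_m(V)\ge\kappa/2,\qquad \|WV^{1/2}\|^2=\tr(WVW)\le4\qquad(V\in\cN).
\end{equation}

\begin{lemma}\label{lem:inv}
Let $k\in(1,2]$ and $m>4k$, and assume (C1). For all $V,V'\in\cN$ and $H\in\cT_p$,
\begin{enumerate}[(i)]
\item $\|(J_V-J_{V'})H\|_*\le C\|V-V'\|_*^{k-1}\|H\|_*$,
\item $\|H\|_*\le C\|J_VH\|_*$.
\item If $S\in\cD_p$ and $\|S-S_0\|_*\le c$, then $\Phi^{-1}(S)\in\cN$ and
\[
 \|\Phi^{-1}(S)-V_0-J_0^{-1}(S-S_0)\|_*\le C\|S-S_0\|_*^k .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $p<m$, then $\cN$ lies in the compact set of matrices in $\cD_p$ with smallest eigenvalue at least $\kappa/2$, and $\|H\|\le\|H\|_*\le m\|H\|$. As $\Phi$ is smooth there, (i) and (ii) follow from Proposition~\ref{prop:1}. For these two parts we may thus assume $p\ge m$.

Put $z(x)=-2\log w(x)$. Then $\|xVT_x\|^2\le\sum_i\lambda_ix/(1+\lambda_ix)\le z(x)$. Since $T_x=I-xVT_x$, every symmetric $H$ satisfies
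\begin{equation}\label{eq:trace}
 |\tr(T_xH)|\le|\tr H|+z(x)^{1/2}\|H\| .
\end{equation}
Fix $\nu$ with $k+1<\nu<m/2$. By Lemma~\ref{lem:w} and \eqref{eq:N},
\begin{equation}\label{eq:decay}
 w(x)\{1+z(x)\}\le Cw(x)^{2\nu/m}\le C(1+x)^{-\nu}\qquad(V\in\cN).
\end{equation}

\emph{Part (i).} Fix $x$, and write $T=T_x$, $f(V)=w(x)VT$ and $a(H)=-\frac x2\tr(TH)$. The first two derivatives of $f$ are
\begin{align*}
 f'[H]&=w\{a(H)VT+THT\},\\
 f''[H,H']&=w\big[\{a(H)a(H')+\tfrac{x^2}2\tr(THTH')\}VT+a(H')THT+a(H)TH'T\\
 &\qquad\quad-xTHTH'T-xTH'THT\big].
\end{align*}
By \eqref{eq:N}, $\|VT\|_*\le\tr(WVTW)\le4$. Moreover, $WTW^{-1}=I-(WV^{1/2})(xV^{1/2}T)W^{-1}$ and $\|xV^{1/2}T\|_{\rm op}\le\sqrt x/2$, so that $\|WTW^{-1}\|_{\rm op}\le1+\sqrt x$. Consequently
\[
 \|THT\|_*\le2(1+x)\|H\|_*,\qquad \|THTH'T\|_*\le2(1+x)\|WH\|\,\|H'W\| .
\]
For $H,H'\in\cT_p$, these bounds together with \eqref{eq:trace} and \eqref{eq:decay} yield
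\[
 \|f'[H]\|_*\le C(1+x)^{1-\nu}\|H\|_*,\qquad \|f''[H,H']\|_*\le C(1+x)^{2-\nu}\|H\|_*\|H'\|_*
\]
throughout $\cN$. The values of $f'[H]$ at $V$ and $V'$ therefore differ by at most
\[
 C(1+x)^{1-\nu}\min\{1,(1+x)\|V-V'\|_*\}\|H\|_*\le C(1+x)^{k-\nu}\|V-V'\|_*^{k-1}\|H\|_* .
\]
This is integrable in $x$, and (i) follows.

\emph{Part (ii).} Matrix entries in this part refer to an eigenbasis $o_1,\dots,o_p$ of $V$. By \eqref{eq:J}, $J_V=\Theta-\cK$, where $\Theta$ multiplies the entry $(i,h)$ by $\theta_{ih}$ and $\cK H=\frac14\int xw\tr(T_xH)VT_x\,dx$. The matrix $\cK H$ is diagonal, and \eqref{eq:trace} and \eqref{eq:decay} give, for every symmetric $H$,
\begin{equation}\label{eq:K}
 |(\cK H)_{ii}|\le C\lambda_i(|\tr H|+\|H\|).
\end{equation}

We first bound $\Theta^{-1}$. For $\alpha,\alpha'\in[0,1]$ let $\theta(\alpha,\alpha')=\frac12\int w(x)(1+\alpha x)^{-1}(1+\alpha'x)^{-1}dx$, so that $\theta_{ih}=\theta(\lambda_i,\lambda_h)$. Lemma~\ref{lem:w} shows that $c\le\theta\le C$, that $\theta$ is $C$-Lipschitz, and that $\mu_*\ge c$. Denote $\theta(\alpha,\alpha')$, $\theta(\alpha,0)$, $\theta(0,\alpha')$, $\theta(0,0)$ by $a_1,\dots,a_4$. Then
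\[
 0\le a_1-a_2-a_3+a_4=\frac12\int w(x)\frac{\alpha x}{1+\alpha x}\,\frac{\alpha'x}{1+\alpha'x}\,dx\le\sqrt{\alpha\alpha'}\int xw(x)\,dx\le C\sqrt{\alpha\alpha'} .
\]
In the identity
\[
 \frac1{a_1}-\frac1{a_2}-\frac1{a_3}+\frac1{a_4}=-\frac{a_1-a_2-a_3+a_4}{a_1a_2}+(a_4-a_3)\Big(\frac1{a_1a_2}-\frac1{a_3a_4}\Big),
\]
the last term is at most $C\alpha\alpha'$ in absolute value. We can therefore write
\[
 1/\theta(\alpha,\alpha')=\phi_0+\sqrt\alpha\,\phi_1(\alpha)+\sqrt{\alpha'}\,\phi_1(\alpha')+\sqrt{\alpha\alpha'}\,\phi_2(\alpha,\alpha')
\]
with $\phi_0=1/\theta(0,0)$ and $|\phi_0|,|\phi_1|,|\phi_2|\le C$. For symmetric $N$ this means
\[
 \Theta^{-1}N=\phi_0N+V^{1/2}\phi_1(V)N+N\phi_1(V)V^{1/2}+V^{1/2}N'V^{1/2},
\]
where $N'_{ih}=\phi_2(\lambda_i,\lambda_h)N_{ih}$. Multiplying by $W$ on both sides and using \eqref{eq:N}, we get
\begin{equation}\label{eq:Theta}
 \|\Theta^{-1}N\|_*\le C(\|N\|_*+\|NW\|+\|N\|)\le C\|N\|_* .
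\end{equation}

Now let $H\in\cT_p$, $N=J_VH$ and $H_0=\Theta^{-1}N$. Then $\|H_0\|\le C\|N\|$. Since $\tr N=0$, also
\[
 |\tr H_0|=\Big|\sum_iN_{ii}(1/\theta_{ii}-\phi_0)\Big|\le C\sum_i\lambda_i|N_{ii}|\le C\|N\| .
\]
The matrix $H_1=H-H_0+(\tr H_0)V$ has trace zero and satisfies $J_VH_1=\cK H_0$. It is diagonal by \eqref{eq:Jeig}, and \eqref{eq:l1} and \eqref{eq:K} give $\|H_1\|\le C\|N\|$. Hence $\|H\|\le C\|N\|$. Finally, $H=H_0+\Theta^{-1}\cK H$, and a second use of \eqref{eq:K} shows
\[
 \|\Theta^{-1}\cK H\|_*\le C\|H\|\sum_i\lambda_i|Wo_i|^2=C\|H\|\tr(WVW)\le C\|N\| .
\]
Together with \eqref{eq:Theta}, this proves (ii).

\emph{Part (iii).} The path $V_\vartheta=\Phi^{-1}\{S_0+\vartheta(S-S_0)\}$ is continuous on $[0,1]$. For $\vartheta<1$ it is positive definite, and by the inverse function theorem it has derivative $J_{V_\vartheta}^{-1}(S-S_0)$. By (ii), its speed is at most $C\|S-S_0\|_*$ as long as it stays in $\cN$. If $c$ is small, it cannot leave $\cN$, and $\|V_1-V_0\|_*\le C\|S-S_0\|_*$. Integrating (i) along the straight segment from $V_0$ to $V_1$ gives $\|S-S_0-J_0(V_1-V_0)\|_*\le C\|V_1-V_0\|_*^k$. It remains to apply $J_0^{-1}$ and use (ii).
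\end{proof}

The next lemma is a standard type~2 inequality. We consider finite arrays $x=(x_h)$ of Euclidean vectors with a norm $|x|_\pi=(\sum_h\pi_h|x_h|^4)^{1/4}$, $\pi_h>0$. Euclidean norms are the special case of a single index $h$.

\begin{lemma}\label{lem:sum}
Let $(f_{i\gamma})_\gamma$, $1\le i\le n$, be independent and identically distributed families of at most $d^2$ such arrays, where the weights $\pi$ may depend on $\gamma$. Put $\bar f_i=\max_\gamma|f_{i\gamma}|_\pi$. For $a\in(1,2]$ and an absolute constant $C$,
\[
 E\max_\gamma\Big|\frac1n\sum_{i=1}^n(f_{i\gamma}-Ef_{i\gamma})\Big|_\pi\le C\sqrt L\,n^{1/a-1}\|\bar f_1\|_a .
\]
\end{lemma}

\begin{proof}
For independent random signs $\epsilon_i$ and fixed arrays $x_i$, expanding the fourth power and using Minkowski's inequality gives
\[
 E\Big|\sum_i\epsilon_ix_i\Big|_\pi^4\le3\sum_h\pi_h\Big(\sum_i|x_{ih}|^2\Big)^2\le3\Big(\sum_i|x_i|_\pi^2\Big)^2 .
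\]
By the Kahane--Khintchine inequality \citep[Chapter~4]{LT91}, the $r$th moment norm of a Rademacher sum in any Banach space is at most $C\sqrt r$ times its second moment norm, for $r\ge2$. Take $r=2L$, so that $(d^2)^{1/r}\le e$. After symmetrization, the left-hand side in the lemma is thus at most $C\sqrt L\,E(\sum_i\bar f_i^2)^{1/2}/n$. Now use $(\sum_i\bar f_i^2)^{1/2}\le(\sum_i\bar f_i^a)^{1/a}$ and Jensen's inequality.
\end{proof}

With $U^{(h)}$ denoting the $h$th component of $U$, all random terms will be dominated by powers of
\[
 \zeta=\max_{j\in\cI}\sqrt p\,|U^{(j)}|+\Big\{p\sum_{h=1}^p(U^{(h)})^4\Big\}^{1/4}\ \ge1 .
\]

\begin{lemma}\label{lem:mom}
If $m>4k$ and (C1) holds, then $\|\zeta\|_{4k}\le C\sqrt L$. If also $E|Y|^{-k}\le K$, then $\big\|\zeta^2/|Y|\big\|_k\le CL$.
\end{lemma}

\begin{proof}
For $p<m$ we have $\zeta\le2\sqrt m$, so let $p\ge m$. Put $Q=Z^TV_0Z$ and $\Omega=\sqrt p\,V_0^{1/2}Z/|Z|$. We may write $Y=\varrho\,\Omega$ with $\varrho>0$ independent of $Z$. Then $\sqrt p\,U=R^{1/2}Z/\sqrt Q$, and $R^{1/2}Z$ has standard normal components. Hence $\zeta=\xi/\sqrt Q$, where $\|\xi\|_a\le C_a\sqrt L$ for every $a$. Since $2k<m/2$, the first claim follows from H\"older's inequality and Lemma~\ref{lem:w}.

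Both $|\Omega|$ and $|Z|/\sqrt p$ have second moment one, so their moments of order $-k$ are at least one. They are independent, and their product is $\sqrt Q$. As $\zeta$ is a function of $\Omega$,
\[
 E\zeta^{2k}|Y|^{-k}=E\varrho^{-k}\,E\zeta^{2k}|\Omega|^{-k}\le K\,E\zeta^{2k}Q^{-k/2}=K\,E\xi^{2k}Q^{-3k/2}\le CL^k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
All stochastic orders below hold for the maximum over the pairs $j\ne l$ in $\cI$, and orders of matrices refer to $\|\cdot\|_*$. For each pair put $\pi_h=W_{hh}^2/p$. Then $\sum_h\pi_he_h^4=O_P(r_n^4)$ and $|Wb|/\sqrt p=O_P(r_n)$ by (C2). Furthermore,
\[
 |WU|^2\le3\zeta^2,\qquad \sum_h\pi_h(\sqrt p\,U^{(h)})^4\le3\zeta^4,\qquad |WD_nU|\le C\Big(\sum_h\pi_he_h^4\Big)^{1/4}\zeta ,
\]
the last by the Cauchy--Schwarz inequality. We have
\[
 \hat U_i=s(U_i+v_i),\qquad v_i=D_nU_i-\frac{b}{\sqrt p\,|Y_i|}.
\]
For a large constant $M$, the event
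\begin{equation}\label{eq:event}
 |Wv_i|\le\chi_i:=Mr_n(\zeta_i+|Y_i|^{-1})\qquad\text{for all $i$ and all pairs}
\end{equation}
eventually has probability as close to one as we wish. We fix $M$, allow constants to depend on it, and work on this event. The $\chi_i$ do not involve the first-stage estimates.

\emph{Step 1: expansion of the signs.} For a unit vector $u$ let $\Gamma_u(v)=uv^T+vu^T-2(u^Tv)uu^T$ and
\[
 \mathcal R(u,v)=s(u+v)s(u+v)^T-uu^T-\Gamma_u(v).
\]
Since $|Wu|\ge1$ and $|v|\le|Wv|$, we have $\|\Gamma_u(v)\|_*\le4|Wu|^2|Wv|$. If $|v|\le1/2$ and $a=|u+v|^{-2}$, then $|a-1|\le C|v|$, $|a-1+2u^Tv|\le C|v|^2$ and
\[
 \mathcal R(u,v)=(a-1+2u^Tv)uu^T+(a-1)(uv^T+vu^T)+avv^T .
\]
In this case $\|\mathcal R(u,v)\|_*\le C|Wu|^2|Wv|^2$. In any case $\|s(u+v)s(u+v)^T\|_*\le p$. Treating the strongly perturbed observations separately, as \citet{DVT14} do, we obtain
\begin{equation}\label{eq:rem}
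 \|\mathcal R(U_i,v_i)\|_*\le C\zeta_i^2\chi_i^k+p\,\mathbf 1\{\chi_i>1/2\}.
\end{equation}
Lemma~\ref{lem:mom} gives $E\zeta_1^2\chi_1^k\le CL^2r_n^k$. Let $n_b$ be the number of indices with $\chi_i>1/2$. By Markov's inequality, $n_b/n=O_P(Lr_n^k)$. If $p$ is bounded, this controls the last term in \eqref{eq:rem}. Otherwise, by (C3) and Lemma~\ref{lem:mom},
\begin{equation}\label{eq:bad}
 P(n_b>0)\le nP(|Y|\le4Mr_n)+CnL^{2k}r_n^{4k}\to0 .
\end{equation}
In both cases $n^{-1}\sum_i\mathcal R(U_i,v_i)=O_P(L^2r_n^k)$.

\emph{Step 2: the linear terms.} For a function $f$ of one observation, let $\Gn f$ be its sample mean minus its expectation, and put $\Delta_n=\Gn(UU^T)$. Lemmas~\ref{lem:sum} (with $a=2$) and \ref{lem:mom} give $\Delta_n=O_P(L^{3/2}n^{-1/2})$. Define
\[
 \Xi_n=D_nS_0+S_0D_n-2\sum_he_hE\{(U^{(h)})^2UU^T\},
\]
which corresponds to the limit in Theorem~1 of \citet{DV16}. It is the value at $D=D_n$ of the map $D\mapsto E\Gamma_U(DU)$ on diagonal matrices. Hence $\Xi_n=O_P(r_nE\zeta^3)=O_P(L^{3/2}r_n)$. Differentiating $\Phi\{(I+\vartheta D)V_0(I+\vartheta D)\}=E\{s(U+\vartheta DU)s(U+\vartheta DU)^T\}$ at $\vartheta=0$ shows that
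\begin{equation}\label{eq:Xi}
 \Xi_n=J_0(D_nV_0+V_0D_n).
\end{equation}
Now
\begin{equation}\label{eq:lin}
 \frac1n\sum_i\Gamma_{U_i}(v_i)-\Xi_n=D_n\Delta_n+\Delta_nD_n-2\sum_he_h\Gn\{(U^{(h)})^2UU^T\}-\frac1n\sum_i\frac{\Gamma_{U_i}(b)}{\sqrt p\,|Y_i|}.
\end{equation}
Consider
\begin{align*}
 f_1&=(\sqrt p\,U^{(h)}WU)_h, & f_2&=(\sqrt p\,(U^{(h)})^2\,WU\otimes WU)_h,\\
 f_3&=WU/|Y|, & f_4&=U\otimes WU\otimes WU/|Y|,
\end{align*}
where $f_1$ carries the norm $|\cdot|_\pi$ and the others the Euclidean norm. By the symmetry of $Y$, $Ef_3=0$ and $Ef_4=0$. The Cauchy--Schwarz inequality bounds the norm $\|\cdot\|_*$ of \eqref{eq:lin} by
\[
 2\Big(\sum_h\pi_he_h^4\Big)^{1/4}|\Gn f_1|_\pi+2\Big(\frac1p\sum_he_h^2\Big)^{1/2}|\Gn f_2|+\frac{2|Wb|}{\sqrt p}\big(|\Gn f_3|+|\Gn f_4|\big).
\]
The norms of $f_1,\dots,f_4$ are at most $C(\zeta^4+\zeta^2/|Y|)$. By Lemmas~\ref{lem:sum} (with $a=k$) and \ref{lem:mom}, each of the four centred means is $O_P(L^{5/2}n^{1/k-1})$. Since $n^{1/k-1}\le n^{-(k-1)/2}\le r_n^{k-1}$, expression \eqref{eq:lin} is $O_P(L^{5/2}r_n^k)$.

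\emph{Step 3: inversion.} If $\hat U_i=0$, then $|v_i|=1$, so $n/n^*=1+O_P(Lr_n^k)$. Also $\|S_0\|_*\le3E\zeta^2\le CL$. Steps 1 and 2 therefore give
\[
 \tilde S_n-S_0=\Delta_n+\Xi_n+O_P(L^{5/2}r_n^k)=O_P(L^{3/2}r_n)=o_P(1).
\]
The matrices $\tilde S_n-S_0$, $\Delta_n$ and $\Xi_n$ lie in $\cT_p$. By Lemma~\ref{lem:inv},
\begin{equation}\label{eq:Vhat}
 \hat V_n-V_0=J_0^{-1}\Delta_n+J_0^{-1}\Xi_n+O_P(L^3r_n^k)=O_P(L^{3/2}r_n).
\end{equation}
In particular, $(p\hat v_{jj},p\hat v_{jl},p\hat v_{ll})$ is within $O_P(L^{3/2}r_n)$ of $(1,\rho_{jl},1)$. A Taylor expansion in these three variables gives $\hat\rho_{jl}-\rho_{jl}=\ell_{jl}(\hat V_n-V_0)+O_P(L^3r_n^2)$. By \eqref{eq:Xi} and $J_0V_0=0$, the matrix $J_0^{-1}\Xi_n$ differs from $D_nV_0+V_0D_n$ by a multiple of $V_0$. Direct substitution shows that $\ell_{jl}$ vanishes at both $D_nV_0+V_0D_n$ and $V_0$. As $|\ell_{jl}(H)|\le2\|H\|_*$ and $\ell_{jl}(J_0^{-1}\Delta_n)=n^{-1}\sum_i\psi_{jl}(U_i)$, the theorem follows from \eqref{eq:Vhat}.
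\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:2}]
Here the constants depend on the marginal distribution function $F_0$, which is symmetric with MAD one. For the $j$th components of $A(X_i-t)$, let $\hat m_j$ and $\hat s_j$ be the sample median and MAD, and let $\epsilon_j$ be the Kolmogorov distance between the empirical distribution and $F_0$. Then $e_j=1/\hat s_j-1$ and $b_j=\hat m_j/\hat s_j$. We have
\[
 |F_0(\hat m_j)-1/2|\le\epsilon_j,\qquad |F_0(\hat m_j+\hat s_j)-F_0(\hat m_j-\hat s_j)-1/2|\le2\epsilon_j .
\]
By the assumptions on the density, $\epsilon_j\le c$ implies $|e_j|+|b_j|\le C\epsilon_j$. The Dvoretzky--Kiefer--Wolfowitz inequality $P(\epsilon_j>x)\le2e^{-2nx^2}$ and a union bound now settle the maximum in (C2).

For the averages, note that $|\hat m_j|>x$ requires at least $n/2$ observations outside $[-x,x]$, and $\hat s_j<1/x$ requires at least $n/2$ observations within $2/x$ of each other. For some $\gamma>0$ and all large $x$, both events have probability at most $2^n(Cx^{-\gamma})^{n/2-1}$. This is at most $x^{-cn}$ for $n\ge4$ and $x\ge x_0$, with $x_0$ independent of $n$. So $E(e_j^8+b_j^8)\le C$ for large $n$, and
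\[
 E(e_j^4+b_j^4)\le CE\epsilon_j^4+CP(\epsilon_j>c)^{1/2}\le Cn^{-2}
\]
for every $j$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
Choose $1<k<\min(q,5/4)$. If $q>2$, then $nP(|Y|\le Mn^{-1/2})=O(n^{1-q/2})\to0$. Hence (C3) holds, and Theorem~\ref{th:1} applies. By Lemma~\ref{lem:inv}(ii),
\begin{equation}\label{eq:env}
 |\psi_{jl}(U)|\le C(\zeta^2+E\zeta^2)\qquad(j,l\in\cI,\ j\neq l),
\end{equation}
so $E|\psi(U)|^{2k}\le C$. The lower bound $\omega^2\ge(1-\rho^2)^2$ is part of Theorem~\ref{th:3}(i), whose proof does not use the present theorem. Since $E\psi(U)=0$, Lyapunov's central limit theorem gives the first convergence.

For the second, it suffices to show $\hat\omega-\omega\to0$ in probability. The moment bound gives $n^{-1}\sum_i\psi(U_i)^2-\omega^2\to0$ in probability. With probability tending to one, $\hat V_n\in\cN$, so that $\hat\omega$ is well defined. By \eqref{eq:Vhat} and Lemma~\ref{lem:inv}(i) and (ii), the functional $\hat\ell J_{\hat V_n}^{-1}-\ell J_0^{-1}$ has norm $o_P(1)$ on $(\cT_p,\|\cdot\|_*)$. Moreover, $\|\tilde S_n-S_0\|_*=o_P(1)$, $n^*/n\to1$ in probability, and the $\zeta_i^4$ are uniformly integrable. It thus remains to show that
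\[
 \frac1n\sum_i\|\hat U_i\hat U_i^T-U_iU_i^T\|_*^2=o_P(1).
\]
On the event \eqref{eq:event}, Step~1 bounds the left-hand side by $Cn^{-1}\sum_i\zeta_i^4\min(1,\chi_i)^2+4p^2n_b/n$. The expectation of the first term tends to zero by uniform integrability, since $\chi_1\to0$ in probability. The second term is $o_P(1)$, because $p$ is bounded or \eqref{eq:bad} holds.

To derive \eqref{eq:var}, we work in the eigenbasis of $V_0$. Multiplied by $\lambda_i$, the equations for $y$ become $\sum_{h\neq i}\eta_{ih}(y_i-y_h)=\lambda_i\beta_{ii}$. This is a symmetric system whose kernel consists of the constant vectors. It is solvable because $\sum_i\lambda_i\beta_{ii}=\ell(V_0)=0$. Let $N$ have diagonal $y$ and off-diagonal entries $\beta_{ih}/\theta_{ih}$. By \eqref{eq:Jeig} and \eqref{eq:balance}, $\tr(N\,J_0H)=\ell(H)$ for all symmetric $H$, and so $\psi(U)=U^TNU-E(U^TNU)$. In this basis, the law of $U$ is invariant under sign changes of its components, with $E(U^{(i)})^2=\delta_i$ and $E(U^{(i)}U^{(h)})^2=\eta_{ih}$ \citep[Proposition~3]{DTV16}. The variance of $U^TNU$ is therefore \eqref{eq:var}.
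\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:3}]
\emph{Part (i).} We use that, on polynomials of degree at most four in $Z$, any two norms $\|\cdot\|_a$, $1\le a<\infty$, are equivalent with constants independent of $p$ \citep[Chapter~5]{J97}. Let $U=s(V_0^{1/2}Z)$, $Q=Z^TV_0Z$, $G=R^{1/2}Z$ and $B_0=V_0^{1/2}BV_0^{1/2}$, and write $\psi$ for $\psi(U)$. The influence function of the moment correlation at the normal distribution is
\[
 \psi_0=Z^TB_0Z=G_1G_2-\rho(G_1^2+G_2^2)/2,\qquad E\psi_0=0,\quad E\psi_0^2=2\|B_0\|^2=(1-\rho^2)^2 .
\]
Let $N$ be symmetric. If $Z$ is given covariance $I+\vartheta N$, the expectation of $\psi$ becomes
\[
 \ell\big[J_0^{-1}\{\Phi(V_0+\vartheta V_0^{1/2}NV_0^{1/2})-S_0\}\big].
\]
Differentiating at $\vartheta=0$, once through the Gaussian density and once through this formula, gives
\[
 \tfrac12E(\psi\,Z^TNZ)=\ell(V_0^{1/2}NV_0^{1/2})=\tr(B_0N)=\tfrac12E(\psi_0\,Z^TNZ).
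\]
Thus $\varphi=\psi-\psi_0$ is orthogonal to all quadratic forms in $Z$, and
\[
 \omega^2=(1-\rho^2)^2+E\varphi^2 .
\]
We have to compare $\|\varphi\|_2$ with $\|V_0\|(1-\rho^2)$. Both bounds rest on the fact that $Q\psi=\ell\{J_0^{-1}(V_0^{1/2}ZZ^TV_0^{1/2}-QS_0)\}$ is itself a quadratic form in $Z$.

For the lower bound, let $\Pi$ be the projection of $Q\psi_0$ onto the fourth Wiener chaos. It is orthogonal to $Q\psi$, so that
\[
 E\Pi^2=-E(Q\varphi\Pi)\le\|\varphi\|_2\|Q\|_4\|\Pi\|_4\le C\|\varphi\|_2\|\Pi\|_2
\]
with an absolute constant, since $EQ=1$. Sorting the 24 pairings in Wick's formula gives
\[
 E\Pi^2=4\|V_0\|^2\|B_0\|^2+4\{\tr(V_0B_0)\}^2+16\tr(V_0^2B_0^2)\ge2\|V_0\|^2(1-\rho^2)^2 .
\]
This proves the lower bound.

For the upper bound, first let $p\ge5$. The variable $Q\varphi$ is a polynomial of degree at most four, and $EQ^{-12/5}\le C_\kappa$ by Lemma~\ref{lem:w}. Hence
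\[
 E\varphi^2\le\|Q\varphi\|_{12}^2\,(EQ^{-12/5})^{5/6}\le C_\kappa\|Q\varphi\|_1^2\le C_\kappa E(Q\varphi^2).
\]
As $\varphi$ is orthogonal to $Q\psi$ and to $\psi_0$,
\[
 E(Q\varphi^2)=-E\{\varphi(Q-1)\psi_0\}\le\|\varphi\|_2\|Q-1\|_4\|\psi_0\|_4\le C\|\varphi\|_2\|V_0\|(1-\rho^2),
\]
where we used $\|Q-1\|_2^2=2\|V_0\|^2$. The two displays give the claim. If $p\le4$, the claim holds because $\|V_0\|^2\ge1/4$, $1-|\rho|\ge p\lambda_p\ge2\kappa$, and $\omega^2\le C_\kappa$ by Lemma~\ref{lem:inv}(ii).

\emph{Part (ii).} If $\tau_5(V_0)$ does not tend to zero, then $\omega^2$ is bounded along a subsequence by (i). Conversely, let $\tau_5(V_0)\to0$, and write \eqref{eq:block} as $\omega^2=M_1/M_0^2$. Since $w(x)\ge(1+x)^{-2}e^{-\tau_5(V_0)x/2}$ and $p\to\infty$, Fatou's lemma gives $M_1\to\infty$. On the other hand, $\tilde w(x)\le(1+x)^{-1/2}$, so the interval $[0,M_0^2/16]$ contributes at most $M_0/2$ to $M_0$. Hence $M_1\ge M_0^3/32$, and $\omega^2\ge32^{-2/3}M_1^{1/3}\to\infty$.
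\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
By Theorem~\ref{th:2} and a Taylor expansion, $\sqrt n(\artanh\hat\rho-\artanh\rho)(1-\rho^2)/\omega\cid N(0,1)$. By Theorem~\ref{th:3}(i), $\omega/(1-\rho^2)\to1$ if and only if $\|V_0\|\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:2}]
We have $nP(|Y|\le Mr_n)=O(L^{3/2}n^{-1/2})\to0$. Theorem~\ref{th:1} with $k=2$ shows that $\sqrt n(\hat\rho_{jl}-\rho_{jl})$ and $n^{-1/2}\sum_i\psi_{jl}(U_i)$ differ by $O_P(L^4/\sqrt n)=o_P(L^{-1/2})$, uniformly in $j<l$.

We use two results from \citet[Proposition~2.1 and Lemma~A.1]{CCK17}. Let $\xi$ be a centred vector in $\R^{d'}$, $d'\ge3$, and let $B_n\ge1$. Suppose that $E\xi_\gamma^2\ge c$, $E|\xi_\gamma|^3\le B_n$ and $E\xi_\gamma^4\le B_n^2$ for all $\gamma$, and that $E\max_\gamma\xi_\gamma^4\le2B_n^4$. First, the rectangle probabilities of the normalized sum of $n$ independent copies of $\xi$ differ from those of the centred Gaussian vector with the same covariance by at most
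\[
 C\{B_n^2\log^7(d'n)/n\}^{1/6}+C\{B_n^2\log^3(d'n)/\sqrt n\}^{1/3}.
\]
Second, by Nazarov's inequality, moving all faces of a rectangle by $\epsilon$ changes its Gaussian probability by at most $C\epsilon\sqrt{\log d'}$.

Take $\xi=(\psi_{jl}(U))_{j<l}$. The variances are bounded below by Theorem~\ref{th:3}(i). The bound \eqref{eq:env} and Lemma~\ref{lem:mom}, applied once with $\cI=\{j,l\}$ and once with $\cI=\{1,\dots,p\}$, give the moment conditions with $B_n=CL$. The displayed bound tends to zero since $L=o(n^{1/10})$, and Nazarov's inequality absorbs the remainder $o_P(L^{-1/2})$.
\end{proof}

\end{document}
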